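\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}

\title{How Much Pretraining Loss Does Fast Adaptation Cost?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-Agnostic Meta-Learning (MAML) chooses an initialization for its loss after a few gradient steps, while non-adaptive learning (NAL) chooses it for its loss before them. For a linear model on isotropic regression tasks, MAML is known to be much better only when the hard tasks have nearly the same solution. We compare the two objectives over all smooth architectures at once, assuming that the inner step size is stable. We characterize the learning rules that $K$ gradient steps can implement. This gives a formula for the best post-adaptation risk among initializations whose pretraining loss is within $\Delta$ of optimal. The formula is exact up to an additive number of steps, which is five for isotropic regression. We then prove that fast adaptation also requires negative curvature, in an amount whose leading constant we determine. For hard tasks of curvature $\rho$ whose solutions are spread over a sphere, the optimal number of steps is $\Theta\big(\frac{1}{\Delta+\rho}+\frac1\lambda\log(1+\frac\lambda\rho)\big)$, where $\lambda$ bounds the negative curvature. Thus an NAL solution needs $\Omega(1/\rho)$ steps in every architecture. In contrast, an ordinary two-layer linear network needs only $O(\log(1/\rho))$ steps when it starts from a deliberately wrong output bias.
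\end{abstract}

\section{Introduction}

A model that will be fine-tuned on many tasks can be pretrained in two ways. \emph{Non-adaptive learning} (NAL) minimizes the average loss over the tasks and ignores the fine-tuning to come. \emph{Model-agnostic meta-learning} (MAML) \citep{finn2017} minimizes the average loss after a few task-specific gradient steps. MAML is the more expensive method, so one would like to know what it can achieve that NAL cannot.

\citet{collins2020} answered this question for a linear model on easy and hard regression tasks, where a task is hard if its loss has small curvature. MAML gains by starting near the solutions of the hard tasks. A large gain therefore needs both a discrepancy in hardness and a favorable geography, in which the hard solutions form a tight cluster away from the easy ones. They also gave evidence that this picture extends to two-layer networks.

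In a linear model, however, an initialization is only a predictor, and the only way to help a task is to start close to its solution. In a network, the initialization also determines the landscape that gradient descent will cross. It is therefore unclear which of these conclusions are facts about the tasks and which are facts about the model.

In this work we separate the two by optimizing over the architecture as well. We determine the best risk that any smooth model can reach in $K$ stable gradient steps, as a function of the amount $\Delta$ by which its pretraining loss exceeds the optimum (Theorem~\ref{thm:rules} and Corollary~\ref{cor:frontier}). NAL is the case $\Delta=0$, and MAML leaves $\Delta$ free.

The results are simplest when easy tasks have curvature $1$, hard tasks have curvature $\rho\ll1$, and all solutions are uniform on the unit sphere in $\R^d$. Here the linear MAML and NAL solutions coincide. To solve these tasks in $K\ll1/\rho$ steps, a model needs two things (informally):
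\renewcommand{\theenumi}{\Roman{enumi}}
\begin{enumerate}
\item \emph{Unspent loss:} its pretraining loss must exceed the optimum by $\Omega(1/K)$.
\item \emph{Negative curvature:} the negative Hessian eigenvalues met during adaptation, in units of the inverse step size, must add up to at least about $d\log(1/(\rho K))$ (Theorem~\ref{thm:curv}).
\end{enumerate}
In this environment there is no other obstacle: one explicit model meets both bounds (Theorem~\ref{thm:rate}). An ordinary two-layer linear network already adapts in $O(\log(1/\rho))$ steps (Theorem~\ref{thm:net}).

\textbf{Summary -- What NAL gives up.} Loss that all tasks share can be spent during fine-tuning to drive motion in directions where the task's own gradient is weak. NAL removes this loss during pretraining, and no architecture can make up for it. MAML is free to keep it, and can then adapt exponentially faster even when the hard tasks form no cluster.

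\subsection{Related work}

Besides \citet{collins2020}, the trade-offs between MAML and joint training have been studied by \citet{gao2020} and \citet{charles2021}, whose explicit comparisons of solutions concern quadratic losses. For linear networks, \citet{saunshi2020} and \citet{collins2022} obtain gains from a shared low-dimensional representation, and \citet{arnold2021} observe that extra layers can encode a step size. Our separation uses no low-dimensional structure, and it holds against every stable choice of fixed preconditioner. \citet{wang2021} relate multi-task learning to gradient-based meta-learning in the kernel regime. Theorem~\ref{thm:curv} shows that our speed-up is impossible for linearized models.

\citet{finn2018} showed that a gradient step on a deep network can approximate any learning rule. \citet{abbe2020} and \citet{abbe2021} simulate general algorithms by gradient descent on specially built models. We borrow from them the idea of recording gradients in unused parameters. These works do not constrain the stability of the steps or the loss at initialization. Theorem~\ref{thm:rules} determines which rules remain available under those constraints.

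The necessity half of Theorem~\ref{thm:rules} is the classical energy-dissipation estimate \citep{ambrosio2008}. A related estimate underlies the bounds on training time of \citet{seroussi2023}. What is new is the matching converse and the resulting formula. The converse prescribes a one-dimensional gradient descent trajectory by interpolation, as in \citet{cartis2010}. Theorem~\ref{thm:curv} is a volume argument in the spirit of \citet{ruelle1978}, and Theorem~\ref{thm:net} uses the familiar logarithmic escape time from a saddle \citep{saxe2014,jin2017}.

Finally, lower pretraining loss need not give better fine-tuning. \citet{liu2023}, \citet{springer2025} and \citet{nwemadji2026} show this in experiments and in particular models. To our knowledge, the optimal trade-off over all architectures has not been determined before.

\section{Problem Setup: Adapting with Any Architecture}\label{sec:setup}

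An \emph{environment} is a probability distribution on a compact metric space $\cI$ of tasks. A \emph{model} is a $C^2$ map $\theta\mapsto(w(\theta),s(\theta))\in\R^d\times[0,\infty)$ on a Euclidean space of any dimension. The excess risk of task $i$ is
\begin{equation}\label{eq:loss}
f_i(\theta)=\ell_i(w(\theta))+s(\theta).
\end{equation}
Here $w$ is the part of the predictor on which tasks differ, and $s$ is the excess loss on the part that they share. Each $\ell_i\ge0$ is smooth and convex, and $\ell_i,\nabla\ell_i,\nabla^2\ell_i$ are jointly continuous in $(i,w)$. We do not assume that $f_i$ is convex.

We say that \emph{$q$ gradients identify the tasks} if there are $z_0,\dots,z_{q-1}\in\R^d$ such that $i\mapsto(\nabla\ell_i(w+\iota z_k))_{k<q}$ is injective for every $w$ and every $\iota>0$. There are two main examples.

\vspace{1mm}
\noindent\textbf{Linear regression.} As in \citet{collins2020}, task $i$ has inputs $x\sim\mathcal N(0,\Sigma_i)$ with $\Sigma_i\succ0$, and labels $\langle w_i^*,x\rangle$ plus independent centered noise. A model that predicts $\langle w(\theta),x\rangle+r(\theta)$ has
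\[
\ell_i(w)=\tfrac12(w-w_i^*)^\top\Sigma_i(w-w_i^*),\qquad s=\tfrac12r^2 .
\]
Any positive $s$ is realized by $r=\sqrt{2s}$. We can take $q=d+1$ in general. If the $\Sigma_i$ are diagonal, we can take $q=2$, with $z_0=0$ and $z_1=(1,\dots,1)$.

\vspace{1mm}
\noindent\textbf{Nonlinear networks.} Let the inputs range over a finite set $X_0\cup X_1$. On $X_0$, all tasks have the same input probabilities and labels. On $X_1$, both may vary, with the input probabilities positive. For any smooth network, let $w(\theta)$ list its outputs on $X_1$ and let $s(\theta)$ be its excess loss on $X_0$. Then \eqref{eq:loss} holds for the squared and cross-entropy losses. In both cases $q=2$: a difference of two gradients reveals the input probabilities, and either gradient then reveals the labels.

\vspace{1mm}
\noindent\textbf{Stable adaptation.} A \emph{learner} consists of a model, an initialization $\theta_0$ and a step size $\alpha$. On task $i$ it takes $K$ steps $\theta^i_{t+1}=\theta^i_t-\alpha\nabla f_i(\theta^i_t)$ from $\theta_0$. It is \emph{stable} if, for every task $i$ and $t<K$,
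\begin{equation}\label{eq:stable}
\alpha\nabla^2f_i(\theta)\preceq I\quad\text{and}\quad\alpha\|Dw(\theta)\|^2\le1
\qquad\text{for all }\theta\in[\theta^i_t,\theta^i_{t+1}].
\end{equation}
Here $Dw$ is the Jacobian, and $\|\cdot\|$ is the Euclidean or operator norm.

The first condition is the usual step-size restriction for descent. The second says that $\alpha$ also remains safe for the Gauss--Newton matrix of a task of curvature $1$. It expresses the fact that hard tasks share their step size with easy ones. For the linear model $w(\theta)=\theta$ it reads $\alpha\le1$, which matches the step size of \citet{collins2020} when the easy tasks have curvature $1$.

\vspace{1mm}
\noindent\textbf{NAL.} NAL minimizes the pretraining loss $\E_if_i(\theta)$. Put $G(w)=\E_i\ell_i(w)-\inf_{w'}\E_i\ell_i(w')$. The \emph{gap} of a learner is $G(w(\theta_0))+s(\theta_0)$, the amount by which its pretraining loss exceeds that of the best predictor. If the model can represent that predictor, every NAL solution has gap zero.

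\vspace{1mm}
\noindent\textbf{MAML.} MAML minimizes $\cE_K(\theta_0)=\E_if_i(\theta^i_K)$ and places no constraint on the gap. Both methods are described by
\[
\cE^*(K,\Delta)=\inf\big\{\cE_K(\theta_0):\ \text{stable learners with gap at most }\Delta\big\},
\]
where the infimum runs over all models, initializations and step sizes.

\section{The Cost of Fast Adaptation}\label{sec:main}

\subsection{Pretraining loss}

For $w_0\in\R^d$ and $\delta\ge0$, define
\begin{equation}\label{eq:reach}
\cR_i(w_0,\delta,K)=\Big\{w:\ \ell_i(w)+\frac{\|w-w_0\|^2}{2K}\le\ell_i(w_0)+\delta\Big\}.
\end{equation}
This is a sublevel set of the proximal objective used in implicit meta-learning \citep{rajeswaran2019}, written for predictors instead of parameters. Our first result says that these sets describe what stable fine-tuning can do.

\begin{theorem}\label{thm:rules}
Let $w_0\in\R^d$ and $\delta\ge0$.

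\emph{(a)} Every stable learner with $w(\theta_0)=w_0$ and $s(\theta_0)\le\delta$ satisfies $w(\theta^i_K)\in\cR_i(w_0,\delta,K)$ for all $i$.

\emph{(b)} Suppose that $q$ gradients identify the tasks and that $K\ge q+4$. Let $i\mapsto\hat w_i$ be any measurable rule with $\hat w_i\in\cR_i(w_0,\delta,K-q-3)$ for all $i$. For every $\epsilon>0$ there is a stable learner with $w(\theta_0)=w_0$ and $s(\theta_0)=\delta+\epsilon$ such that, with probability at least $1-\epsilon$ over the task,
\[
\|w(\theta^i_K)-\hat w_i\|\le\epsilon\qquad\text{and}\qquad s(\theta^i_K)\le\epsilon .
\]
\end{theorem}

The model in (b) first identifies the task, at almost no cost in loss. It then spends the available loss at an even rate while moving to $\hat w_i$. Optimizing over the rule leads to
\begin{equation}\label{eq:F}
\cF(K,\Delta)=\inf_{\substack{w_0\in\R^d,\ \delta\ge0\\ G(w_0)+\delta\le\Delta}}\ \E_i\Big[\min_{w\in\cR_i(w_0,\delta,K)}\ell_i(w)\Big],
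\end{equation}
a quantity that depends only on the environment.

\begin{corollary}\label{cor:frontier}
For all $\Delta\ge0$ we have $\cE^*(K,\Delta)\ge\cF(K,\Delta)$. If $q$ gradients identify the tasks, $K\ge q+4$ and $\Delta>0$, then
\[
\cF(K,\Delta)\ \le\ \cE^*(K,\Delta)\ \le\ \cF(K-q-3,\Delta).
\]
\end{corollary}

For isotropic regression the two sides differ by five steps, and the inner minimum has a closed form.

\begin{corollary}\label{cor:iso}
Let $\Sigma_i=\rho_iI$ and $D_i=\|w_0-w_i^*\|$. The inner minimum in \eqref{eq:F} equals
\[
\frac{\rho_i}{2(1+K\rho_i)^2}\Big(D_i-\sqrt{K^2\rho_i^2D_i^2+2K\delta(1+K\rho_i)}\Big)_+^2 .
\]
It vanishes exactly when $K(\rho_iD_i^2+2\delta)\ge D_i^2$. With $w_{NAL}=\E_i[\rho_iw_i^*]/\E_i[\rho_i]$, every stable learner of gap zero satisfies
\begin{equation}\label{eq:nal}
\cE_K(\theta_0)\ \ge\ \frac12\,\E_i\Big[\rho_i\Big(\frac{1-K\rho_i}{1+K\rho_i}\Big)_+^2\|w_{NAL}-w_i^*\|^2\Big].
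\end{equation}
\end{corollary}

For the linear model with $\alpha=1$, the risk of NAL is the right side of \eqref{eq:nal} with the factor $(1-\rho_i)^{2K}$ in place of the squared ratio. Both factors are close to $1$ when $K\rho_i\ll1$. So \emph{the failure of NAL on hard tasks is a property of the tasks}, and no architecture repairs it.

The need for a favorable geography, on the other hand, is a property of the linear model. Suppose all solutions lie within distance $D$ of $w_{NAL}$, and $K\ge6$. Then a gap of $D^2/(2(K-5))$ already gives $\cE^*=0$, \emph{however hard the tasks are and wherever their solutions lie}. By comparison, moving the initial predictor to a cluster of hard tasks at distance $D$ costs a gap of $\E_i[\rho_i]D^2/2$, which does not decrease with $K$.

\begin{remark}\label{rem:sgd}
The obstruction persists under moderate gradient noise. Suppose the inequalities in \eqref{eq:stable} hold for all $\theta$, and the steps use unbiased gradient estimates of variance at most $2f_i(\theta)/(\alpha m)$. This is the case for batches of size $m$ when $f_i$ is an average of nonnegative $(1/\alpha)$-smooth losses. Then $\E\|w(\theta^i_K)-w_0\|^2\le4(K+1)e^{K/m}f_i(\theta_0)$.
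\end{remark}

\subsection{Negative curvature}

The shared loss is the same function for all tasks, yet it has to push different tasks in different directions. It can do so only by amplifying small differences between their trajectories. The next result measures how much amplification is needed.

\begin{theorem}\label{thm:curv}
Let $\mathcal V\subseteq\R^d$ be a subspace of dimension $k+1\ge2$, and let $\|\Sigma v\|\le\rho\|v\|$ for all $v\in\mathcal V$. Consider the regression tasks with covariance $\Sigma$ whose solutions $u$ range over the unit sphere of $\mathcal V$. Suppose a learner is stable on these tasks and achieves $\|w(\theta^u_K)-u\|\le1/2$ on all of them. Then, for some $u$,
\begin{equation}\label{eq:curv}
\sum_{t=0}^{K-1}\sum_{j=1}^k\log(1+\lambda_{t,j})\ \ge\ k\log\frac1{4\rho(K+1)},
\end{equation}
where $\lambda_{t,1}\ge\lambda_{t,2}\ge\cdots$ are the magnitudes of the negative eigenvalues of $\alpha\nabla^2f_u(\theta^u_t)$, padded with zeros.
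\end{theorem}

The bound does not involve the gap or the number of parameters. If the losses are convex in $\theta$, as they are for a linearized network, it gives $K+1\ge1/(4\rho)$. The leading term $k\log(1/\rho)$ is sharp. Appendix~\ref{app:rate} gives a learner with $K=O(\log(1/\rho))$ for which the left side of \eqref{eq:curv} is at most $k\log(6/\rho)$.

\subsection{The optimal number of steps}

We now combine the two costs. Fix $d\ge2$ and $\rho\in(0,1/2]$. In the \emph{spherical environment}, $\Sigma_i=\rho_iI$, where $\rho_i$ is $1$ or $\rho$ with equal probability, and $w_i^*$ is independently uniform on the unit sphere. The NAL predictor is $w=0$, with loss $\rho_i/2$ on task $i$. By symmetry it is also optimal for MAML in the linear model.

A learner \emph{solves} this environment if $f_i(\theta^i_K)\le\rho_i/8$ for every task. Let $K^*(\rho,\Delta,\lambda)$ be the least $K$ for which it is solved by a stable learner that has gap at most $\Delta$ and satisfies $\alpha\nabla^2f_i\succeq-\lambda I$ along its trajectories.

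\begin{theorem}\label{thm:rate}
For all $\Delta\ge0$ and $\lambda\in(0,1]$, with absolute implied constants,
\[
K^*(\rho,\Delta,\lambda)=\Theta\Big(\frac1{\Delta+\rho}+\frac1\lambda\log\Big(1+\frac\lambda\rho\Big)\Big).
\]
The upper bound is attained by a model with $d$ parameters that satisfies the stability and curvature bounds at every $\theta$.
\end{theorem}

If either $\Delta$ or $\lambda$ is $O(\rho)$, we recover the $\Theta(1/\rho)$ steps of the linear model. If both are constant, $\Theta(\log(1/\rho))$ steps are necessary and sufficient.

\begin{remark}
In this environment, the Jacobian condition in \eqref{eq:stable} follows up to a constant from the assumption, standard in MAML theory \citep{fallah2020}, that all task losses are $(1/\alpha)$-smooth. An easy and a hard task with the same solution $u$ differ in loss by $\frac{1-\rho}2\|w(\theta)-u\|^2$. The Hessian of this difference is affine in $u$, and it equals $(1-\rho)Dw^\top Dw$ at $u=w(\theta)$. Hence $\alpha\|Dw(\theta)\|^2\le4$ whenever $\|w(\theta)\|\le1$.
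\end{remark}

\section{Two-layer Linear Network}\label{sec:net}

The models above were designed to meet our bounds. We now show that the same effect occurs in the network
\[
h_\theta(x)=a^\top(Wx+c)+b,\qquad W\in\R^{n\times d},\quad a,c\in\R^n,\quad b\in\R,
\]
with all parameters updated using one step size. Here $w=W^\top a$ and $r=a^\top c+b$. We take $n=d$ and
\begin{equation}\label{eq:init}
a=c=0,\qquad W=3\sqrt\alpha\,I,\qquad b=-\frac1{9\alpha}.
\end{equation}

\begin{theorem}\label{thm:net}
There is an absolute constant $C$ with the following property. Consider a regression task with $\frac{\rho_i}2I\preceq\Sigma_i\preceq\rho_iI$, $\rho_i\le1$ and $\frac12\le\|w_i^*\|\le2$. Put $v_i=\Sigma_iw_i^*/\|\Sigma_iw_i^*\|$ and $T=\lceil C\log(1/(\alpha\rho_i))\rceil$. If $K\ge2T$ and $\alpha\le1/(CK^4)$, then gradient descent from \eqref{eq:init} satisfies \eqref{eq:stable}, and
\[
\|w(\theta^i_K)-w_i^*\|\le e^{-\rho_iK/36}\big(\|v_i-w_i^*\|+\rho_iT\big)+C\alpha K^3,\qquad
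|r(\theta^i_K)|\le C\rho_i\alpha K^2 .
\]
\end{theorem}

\begin{corollary}\label{cor:net}
Consider the spherical environment as $\rho\to0$, with $K=\lceil C'\log(1/\rho)\rceil$ for a large absolute constant $C'$. For $\alpha=\rho^2$, the initialization \eqref{eq:init} is stable and has $\cE_K=O(\rho^3\log^2(1/\rho))$. Every stable learner of gap zero, in any architecture, has $\cE_K\ge(1-o(1))\rho/4$. For $\alpha=1/(CK^4)$, the initialization \eqref{eq:init} solves the environment with gap $O(\log^8(1/\rho))$.
\end{corollary}

The MAML optimum is at least as good as \eqref{eq:init}. Its gain over NAL is therefore $\Omega(\rho^{-2}/\log^2(1/\rho))$, in an environment where the linear model shows no gain at all.

\textbf{Interpretation: the task breaks a symmetry.} To correct its intercept, the network must grow $a$ and $c$ in a common direction. Every direction serves this purpose equally well, so the network starts at a saddle in $(a,c)$. The gradient of the task, however small, selects the direction, and the error in the intercept supplies the growth. The result is a \emph{normalized} gradient step, from $0$ to about $v_i$, completed in logarithmic time. Theorem~\ref{thm:net} shows that this effect tolerates anisotropy and variation in $\|w_i^*\|$.

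The number of steps and the width are both optimal up to constants. The Hessian of $f_i$ is a positive semidefinite matrix plus a matrix that only couples $a$ with $(W,c)$. The latter has a symmetric spectrum and rank at most $2n$. So for a stable network, $\alpha\nabla^2f_i$ has at most $n$ negative eigenvalues, each of magnitude at most $1$. By Theorem~\ref{thm:curv}, solving the spherical environment requires
\[
K\min\{n,d-1\}\ \ge\ (d-1)\log_2\frac1{4\rho(K+1)} .
\]
One hidden unit can represent every task, but adapting in $O(\log(1/\rho))$ steps takes $\Omega(d)$ of them.

\section{Discussion}

We have determined how pretraining loss trades against post-adaptation risk when the architecture is unrestricted. Of the two conditions found by \citet{collins2020}, hardness discrepancy remains the reason that NAL is slow in every model. Clustered hard tasks are not needed for MAML to do better. The results also give one reason why further pretraining can hurt: as the gap falls, the best possible adaptation time on hard tasks rises like its inverse, until it reaches that of a linear model.

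Several limitations remain. The model in Theorem~\ref{thm:rules}(b) is very large and has very negative curvature. It shows that the formula is exact, and is not meant for use. Our upper bounds for small, well-conditioned models require hard solutions of nearly equal norm. The lower bounds concern stable gradient descent, and do not cover normalized or adaptive optimizers. Finally, we compare the optima of the two objectives. Whether gradient-based meta-training finds initializations like \eqref{eq:init} is open.

\appendix

\section{Proofs for Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:rules}(a) and Remark~\ref{rem:sgd}}

Fix a task, and write $\theta_t=\theta^i_t$ and $w_t=w(\theta_t)$. By Taylor's theorem and \eqref{eq:stable},
\[
f_i(\theta_t)-f_i(\theta_{t+1})\ \ge\ \frac{\|\theta_{t+1}-\theta_t\|^2}{2\alpha}\ \ge\ \frac{\|w_{t+1}-w_t\|^2}2 .
\]
Summing over $t$ and applying the Cauchy--Schwarz inequality gives
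\begin{equation}\label{eq:energy}
f_i(\theta_K)+\frac{\|w_K-w_0\|^2}{2K}\le f_i(\theta_0).
\end{equation}
Since $s(\theta_K)\ge0$, this proves (a).

In the setting of Remark~\ref{rem:sgd}, the same expansion gives
\[
\E f_i(\theta_{t+1})\le(1+\tfrac1m)\E f_i(\theta_t)-\tfrac\alpha2\E\|\nabla f_i(\theta_t)\|^2 .
\]
Hence $\frac1m\sum_{t<K}\E f_i(\theta_t)$ and $\frac\alpha2\sum_{t<K}\E\|\nabla f_i(\theta_t)\|^2$ are both at most $e^{K/m}f_i(\theta_0)$. Splitting $\theta_K-\theta_0$ into its drift and martingale parts gives $\E\|\theta_K-\theta_0\|^2\le4\alpha(K+1)e^{K/m}f_i(\theta_0)$. The remark follows because $w$ is $\alpha^{-1/2}$-Lipschitz. \qed

\subsection{Proof of Theorem~\ref{thm:rules}(b)}

We first build a one-parameter model for a single task.

\begin{lemma}\label{lem:track}
Let $\ell$ be smooth and convex, let $\delta,\eta>0$, and let $N\ge1$ be an integer. Suppose that $\ell(\hat w)+\|\hat w-w_0\|^2/(2N)\le\ell(w_0)+\delta$. There are smooth maps $\gamma:[0,\infty)\to\R^d$ and $\psi:[0,\infty)\to\R$, both eventually constant, such that with $\phi=\ell\circ\gamma+\psi$:

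\emph{(i)} near $0$, $\gamma=w_0$ and $\psi$ is affine, with $\psi(0)=\delta$ and $\psi'(0)<0$;

\emph{(ii)} $\|\gamma'\|\le1$, $\sup\phi''<1$ and $\psi\ge-\eta$;

\emph{(iii)} $N+2$ gradient steps of size $1$ on $\phi$, started at $0$, all land in $(0,\infty)$ and end at a point $y$ with $\|\gamma(y)-\hat w\|\le\eta$ and $\psi(y)\le\eta$.
\end{lemma}

\begin{proof}
We construct piecewise smooth maps $\gamma_0,\phi_0$ and then smooth them. Let $D=\|\hat w-w_0\|$, and suppose first that $D>0$. Let $\gamma_0$ move from $w_0$ to $\hat w$ along a straight line at unit speed, and then stay at $\hat w$.

Put $h=D/(N+\frac12)$. Choose $0=y_0<\dots<y_{N+1}=D$ with successive gaps $h/2,h,\dots,h$. Define a continuous function $\phi_0$ by
\begin{equation}\label{eq:saw}
\phi_0(0)=\ell(w_0)+\delta,\qquad\phi_0'(y)=y-y_{k+1}\quad\text{on }[y_k,y_{k+1}).
\end{equation}
A gradient step sends $y_k$ to $y_{k+1}$.

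The function $e(y)=\phi_0(y)-\phi_0(0)+hy/2$ equals $y^2/2$ on the first piece, and it equals $(y-y_k-h/2)^2/2$ on each later piece. On the other hand, convexity and $h\le D/N$ give, for $y\in[0,D]$,
\[
\ell(\gamma_0(y))\le\ell(w_0)+\frac yD\Big(\delta-\frac{D^2}{2N}\Big)\le\phi_0(0)-\frac{hy}2 .
\]
So $\psi_0=\phi_0-\ell\circ\gamma_0$ satisfies $\psi_0\ge e\ge0$ on $[0,D]$, and $\psi_0(D)\ge h^2/8>0$.

Append one more piece, of length $\sqrt{2\psi_0(D)}$, again using \eqref{eq:saw}, and let $\phi_0$ be constant after it. On this piece $\psi_0$ decreases to $0$. If $D=0$, we use only this piece, with $\psi_0(0)=\delta$.

The derivative $\phi_0'$ is a sawtooth with slope $1$ and downward jumps. Lower its slope slightly, and make it constant in a small neighborhood of the left endpoint of each piece. Replace each jump by a steep descent just before that neighborhood, let the last tooth continue until it reaches $0$, and round the corners. This gives a smooth, compactly supported $\phi'\le0$ with $\sup\phi''<1$. It agrees with $\phi_0'$ at the left endpoint of every piece and is as close to $\phi_0'$ in $L^1$ as we wish. Set $\phi(0)=\phi_0(0)$.

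Let $\gamma$ be a slightly delayed mollification of $\gamma_0$, and put $\psi=\phi-\ell\circ\gamma$. We can make $\gamma$ and $\psi$ uniformly $\eta$-close to $\gamma_0$ and $\psi_0$. Gradient descent on $\phi$ visits the same breakpoints and never moves left. After $N+2$ steps it is at or beyond the end of the last piece, where $\gamma_0=\hat w$ and $\psi_0=0$.
\end{proof}

Now put $N=K-q-3$, $\delta'=\delta+\epsilon/2$, $\eta=\epsilon/8$ and $\alpha=1$.

\vspace{1mm}
\noindent\textbf{Finitely many tracks.} By Lusin's theorem, the rule is continuous on a compact set $\cI'$ of probability at least $1-\epsilon/2$. For each $j\in\cI'$, apply Lemma~\ref{lem:track} to $(\ell_j,\hat w_j,\delta')$ to obtain $\gamma_j$ and $\psi_j$.

As $i\to j$, the function $\phi_{ij}=\ell_i\circ\gamma_j+\psi_j$ converges to $\phi_{jj}$ in the $C^2$ norm. So $j$ has an open neighborhood $O_j\subseteq\cI$ with the following properties. For $i\in O_j$, we have $\phi_{ij}''\le1$, and $N+2$ gradient steps on $\phi_{ij}$ from $0$ land in $(0,\infty)$ and end at a point with $\|\gamma_j-\hat w_j\|\le2\eta$ and $\psi_j\le2\eta$. For $i\in O_j\cap\cI'$, we also have $\|\hat w_i-\hat w_j\|\le\eta$.

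Finitely many $O_j$ cover $\cI'$, and from now on $j$ ranges over these. By inner regularity, there are disjoint compact sets $\cI_j\subseteq O_j\cap\cI'$ of total probability at least $1-\epsilon$.

\vspace{1mm}
\noindent\textbf{The model.} We use small positive numbers $\beta,\iota,\omega$, chosen in this order. The map
\[
\Xi(i)=\big(-\iota\nabla\ell_i(w_0+\iota z_k)\big)_{k<q}
\]
is continuous and injective on the compact space $\cI$. Hence there are smooth functions $U_j:\R^{qd}\to[0,1]$ with disjoint compact supports such that $U_j=1$ on $\Xi(\cI_j)$ and $U_j=0$ on $\Xi(\cI\setminus O_j)$. They do not depend on $\omega$.

Extend $\gamma_j$ by $w_0$ to the negative axis. Extend $\psi_j$ smoothly so that it is concave on $[-\omega,0]$ and constant on $(-\infty,-\omega]$. Property (i) allows this, and $\delta'\le\psi_j(-\omega)\le\delta'+O(\omega)$. For $i\in O_j$ we now have $\phi_{ij}''\le1$ on all of $\R$.

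Let $B:\R\to[0,1]$ be smooth, equal to $1$ on $[-\frac14,\frac14]$ and supported in $(-\frac12,\frac12)$. Put $B_k(\tau)=B(\tau/\beta-k)$. The parameters are a scalar $\tau$, vectors $\xi_0,\dots,\xi_{q-1}\in\R^d$ and scalars $y_j$. Initially $\tau=0$, $\xi=0$ and $y_j=-\omega$. Define
\begin{align*}
w(\theta)&=w_0+\iota\sum_{k<q}B_k(\tau)(z_k+\xi_k)+\sum_j\big(\gamma_j(y_j)-w_0\big),\\
s(\theta)&=\delta+\epsilon-\beta\tau-\omega B_q(\tau)\sum_jU_j(\xi)(y_j+\omega)+\sum_j\big(\psi_j(y_j)-\psi_j(-\omega)\big).
\end{align*}
We will modify $s$ away from the trajectories to make it positive everywhere.

\vspace{1mm}
\noindent\textbf{The trajectory.} Every $B_k'$ vanishes at the multiples of $\beta$, so $\tau_t=t\beta$ for all $t$. At step $k<q$, the only other parameter that moves is $\xi_k$. It becomes $-\iota\nabla\ell_i(w_0+\iota z_k)$, so $\xi=\Xi(i)$ after $q$ steps.

At step $q$, the gradient in $\xi$ vanishes because all $y_j+\omega$ are zero. Each $y_j$ becomes $-\omega+\omega U_j(\Xi(i))$. At most one $y_j$ moves, and only if $i\in O_j$. If $i\in\cI_j$, it moves to $0$. In the remaining $N+2$ steps, this coordinate performs gradient descent on $\phi_{ij}$, while $\xi$ and the other coordinates of $y$ stay fixed.

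On every segment of every trajectory,
\[
s\ge\epsilon/2-\eta-K\beta^2-O(\omega)>\epsilon/4
\]
for small $\beta$ and $\omega$. Compose $s$ with a smooth positive function that is the identity on $[\epsilon/4,\infty)$. This gives a valid model with the same trajectories. For $i\in\cI_j$, the final point satisfies $\|w-\hat w_i\|\le3\eta\le\epsilon$ and $s\le\epsilon/2+2\eta\le\epsilon$.

\vspace{1mm}
\noindent\textbf{Stability.} On the first $q+1$ segments, all $y_j$ lie in $[-\omega,0]$. There $\gamma_j$ is constant, and the last sum in $s$ is concave. For fixed $\beta$, the first two derivatives of $w$ are $O(\iota)$, uniformly over the compact set of tasks. For fixed $\beta$ and $\iota$, the Hessian of the term containing $B_q$ is $O(\omega)$. So \eqref{eq:stable} holds once $\iota$, and then $\omega$, are small enough.

On later segments all $B_k$ vanish. If no $y_j$ has moved, then $Dw$ and $\nabla^2f_i$ are zero. Otherwise the only nonzero column of $Dw$ is $\gamma_j'(y_j)$, and the only nonzero entry of $\nabla^2f_i$ is $\phi_{ij}''(y_j)\le1$. Thus \eqref{eq:stable} holds for every task. \qed

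\subsection{Proof of Corollary~\ref{cor:frontier}}

The lower bound is immediate from Theorem~\ref{thm:rules}(a). For the upper bound, let $N=K-q-3$, and let $L_i(w_0,\delta)$ be the minimum of $\ell_i$ over the compact set $\cR_i(w_0,\delta,N)$.

We claim that $L_i$ is upper semicontinuous on $\{\delta\ge0\}$. If a minimizer $\hat w$ differs from $w_0$, then by strict convexity every point strictly between $w_0$ and $\hat w$ satisfies the constraint in \eqref{eq:reach} strictly. Such a point stays feasible under small changes of $(w_0,\delta)$. If $\hat w=w_0$, the claim follows from $L_i(w_0',\delta')\le\ell_i(w_0')$. By Fatou's lemma and local boundedness, $\E_iL_i$ is also upper semicontinuous.

Since $G$ is convex and $\Delta>0$, every pair with $G(w_0)+\delta\le\Delta$ is a limit of pairs with $G(w_0)+\delta<\Delta$. So the latter pairs suffice for the infimum $\cF(N,\Delta)$. Fix one, and apply Theorem~\ref{thm:rules}(b) to a measurable selection of minimizers $\hat w_i$. For small $\epsilon$, the gap is at most $\Delta$. On the exceptional tasks, \eqref{eq:energy} bounds the final loss by $\max_i\ell_i(w_0)+\delta+\epsilon$. Letting $\epsilon\to0$ gives $\cE^*(K,\Delta)\le\E_iL_i(w_0,\delta)$. \qed

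\subsection{Proof of Corollary~\ref{cor:iso}}

Among the points at distance $e\le D_i$ from $w_i^*$, the closest to $w_0$ is at distance $D_i-e$ from it. So the minimum is $\rho_ie^2/2$, where $e\ge0$ is the least number with $\rho_ie^2+(D_i-e)^2/K\le\rho_iD_i^2+2\delta$. Equivalently,
\[
(1+K\rho_i)e^2-2D_ie+(1-K\rho_i)D_i^2-2K\delta\le0 .
\]
Solving this quadratic gives the formula and the condition for $e=0$. Gap zero forces $w_0=w_{NAL}$ and $\delta=0$, which gives \eqref{eq:nal}. \qed

\subsection{Proof of Theorem~\ref{thm:curv}}

Replacing $\theta$ by $\theta/\sqrt\alpha$, we may assume $\alpha=1$. Let $\mathbb S$ be the unit sphere of $\mathcal V$, and let $\Pi$ be the orthogonal projection onto $\mathcal V$. Define
\[
\Gamma(u)=\frac{\Pi w(\theta^u_K)}{\|\Pi w(\theta^u_K)\|}.
\]
The denominator is at least $1/2$, and $\langle\Gamma(u),u\rangle>0$. So $\Gamma:\mathbb S\to\mathbb S$ is $C^1$ and homotopic to the identity, and hence onto. By the area formula, its Jacobian determinant has absolute value at least $1$ at some $u$. Fix this $u$.

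Let $E$ be a $d\times k$ matrix whose columns form an orthonormal basis of the tangent space at $u$. Let $S_t$ be the derivative of $\theta^u_t$ along these columns. Since $\|Dw\|\le1$, and normalization stretches lengths by at most $2$,
\begin{equation}\label{eq:vol}
\det(S_K^\top S_K)\ge4^{-k}.
\end{equation}

Differentiating the gradient step gives $S_0=0$ and
\[
S_{t+1}=A_tS_t+Dw(\theta^u_t)^\top\Sigma E,\qquad A_t=I-\nabla^2f_u(\theta^u_t)\succeq0 .
\]
The second term has norm at most $\rho$. Put $\sigma^2=K(K+1)\rho^2$ and $M_t=\sigma^2I_k+S_t^\top S_t$. The inequality $\|x+y\|^2\le(1+\frac1K)\|x\|^2+(1+K)\|y\|^2$ yields
\[
M_{t+1}\preceq\big(1+\tfrac1K\big)\big(\sigma^2I_k+S_t^\top A_t^2S_t\big).
\]

Now $M_t$ is the Gram matrix of the columns of $\binom{\sigma I_k}{S_t}$. The last factor above is their Gram matrix after applying $\mathrm{diag}(I_k,A_t)$. The $k$ largest singular values of this map are $1+\lambda_{t,1},\dots,1+\lambda_{t,k}$, and their product bounds its expansion of $k$-dimensional volume. Therefore
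\[
\det M_{t+1}\le\big(1+\tfrac1K\big)^k\det M_t\prod_{j\le k}(1+\lambda_{t,j})^2 .
\]
Iterating and using \eqref{eq:vol}, we obtain $4^{-k}\le\det M_K\le(e\sigma^2)^k\prod_{t,j}(1+\lambda_{t,j})^2$. Since $2\sqrt e\,\sigma\le4\rho(K+1)$, this proves \eqref{eq:curv}. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

\textbf{Lower bound.} A learner that solves the environment has $\|w(\theta^i_K)-w_i^*\|\le1/2$ for all $i$. Take a hard task with $w_i^*\perp w_0$. Then $\|w(\theta^i_K)-w_0\|\ge1/2$. Since $G(w_0)\ge\rho\|w_0\|^2/2$, we also have $f_i(\theta_0)\le\rho/2+\Delta$. So \eqref{eq:energy} gives $K\ge1/(8\Delta+4\rho)$.

Next, Theorem~\ref{thm:curv} gives $\lambda K\ge\log(1/(8\rho K))$. Hence $e^{2\lambda K}-1\ge\lambda Ke^{\lambda K}\ge\lambda/(8\rho)$, and
\[
K\ge\frac1{2\lambda}\log\Big(1+\frac\lambda{8\rho}\Big)\ge\frac1{16\lambda}\log\Big(1+\frac\lambda\rho\Big).
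\]

\noindent\textbf{Upper bound.} Put $\delta=\min\{\Delta,\lambda\}$. If $\delta\le\rho$, the claimed rate is $\Theta(1/\rho)$, and the linear model with $\theta_0=0$ and $\alpha=1$ attains it. So assume $\delta>\rho$.

Put $\mu=\delta/\lambda\le1$, $\nu(\theta)=\sqrt{\|\theta\|^2+\mu^2}$ and $\nu_1=\sqrt{1+\mu^2}$. For $\theta\in\R^d$, define
\[
w(\theta)=\theta,\qquad s(\theta)=H(\nu_1-\nu(\theta)),\qquad H(z)=\delta\big(\sqrt{z^2+\delta^2}-\delta\big).
\]
This $s$ comes from a smooth intercept, because $\mathrm{sign}(z)\sqrt{2H(z)}$ is smooth. Take $\theta_0=0$ and $\alpha=1/3$. The gap is $s(0)\le\delta\le\Delta$.

We have $|H'|\le\delta$, $0\le H''\le1$, $\|\nabla\nu\|\le1$ and $0\preceq\nabla^2\nu\preceq I/\mu$. So
\[
\nabla^2f_i=\rho_iI+H''\,\nabla\nu\nabla\nu^\top-H'\,\nabla^2\nu
\]
lies between $-\lambda I$ and $3I$ everywhere. This proves the stability and curvature bounds.

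By symmetry $\theta^i_t=x_tw_i^*$, where $x_0=0$ and
\begin{equation}\label{eq:radial}
x_{t+1}=x_t+\frac13\Big(\rho_i(1-x_t)+H'(\nu_1-\nu)\frac{x_t}\nu\Big),\qquad\nu=\sqrt{x_t^2+\mu^2}.
\end{equation}
This map is nondecreasing by stability, fixes $1$, and moves points of $[0,1]$ to the right. So $x_t$ increases within $[0,1]$. On this interval, $\nu_1-\nu\ge(1-x_t)/3$ and $x_t/\nu\ge\min\{1,x_t/\mu\}/\sqrt2$. Also $H'(z)\ge\min\{\delta,z\}/\sqrt2$ for $z\ge0$. Hence
\[
x_{t+1}-x_t\ \ge\
\begin{cases}
\rho/6+\min\{\delta,\lambda x_t\}/36,&x_t\le1/2,\\
\min\{\delta,1-x_t\}/36,&x_t>1/2 .
\end{cases}
\]

While $x_t\le\min\{\mu,1/2\}$, the quantity $x_t+6\rho/\lambda$ grows by a factor of at least $1+\lambda/36$ per step. This phase lasts $O(\lambda^{-1}\log(1+\lambda/\rho))$ steps. After $O(1/\delta)$ further steps, $1-x_t\le\min\{\delta,1/2\}$. After another $O(\log(1+\lambda/\rho))$ steps, $(1-x_t)^2\le\rho/8$. Since $H(z)\le z^2/2$, we have $f_i(\theta^i_t)\le(1-x_t)^2$, so the environment is solved. The claimed bound follows from $1/\delta\le1/\Delta+1/\lambda$ and $\delta>\rho$.

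\vspace{1mm}
\noindent\textbf{Sharpness of \eqref{eq:curv}.} Take $\Delta=\lambda=1$ and a hard task. Along its trajectory, $\nabla^2\nu\preceq I/\nu$ gives $\nabla^2f_i\succeq(\rho-H'/\nu)I$. By \eqref{eq:radial}, $1+\lambda_{t,j}\le x_{t+1}/x_t$ for $t\ge1$. Also $1+\lambda_{0,j}\le2$ and $x_1=\rho/3$. The sum in \eqref{eq:curv} therefore telescopes to at most $k\log(6/\rho)$. \qed

\section{Proofs for Section~\ref{sec:net}}

\subsection{Proof of Theorem~\ref{thm:net}}

We drop the index $i$ and write $u=w_i^*$. The constants in $O(\cdot)$ are absolute and do not depend on $C$. Put $\eta=\alpha K$. By hypothesis, $\eta K^3\le1/C$ is as small as we wish.

Rescale by $\bar a=\sqrt\alpha\,a$, $\bar c=\sqrt\alpha\,c$, $V=W/\sqrt\alpha$ and $\bar b=\alpha b$. Then $w=V^\top\bar a$ and $\chi:=\alpha r=\bar a^\top\bar c+\bar b$. With $g=\Sigma(w-u)$, one gradient step is
\[
\bar a^+=\bar a-\chi\bar c-\alpha^2Vg,\qquad\bar c^+=\bar c-\chi\bar a,\qquad V^+=V-\bar ag^\top,\qquad\bar b^+=\bar b-\alpha\chi .
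\]
Let $P=(\bar a+\bar c)/2$, $Q=(\bar a-\bar c)/2$ and $F=-\alpha^2Vg/2$. Then
\begin{equation}\label{eq:PQ}
P^+=(1-\chi)P+F,\qquad Q^+=(1+\chi)Q+F,\qquad\chi=\|P\|^2-\|Q\|^2+\bar b .
\end{equation}
Initially $P=Q=0$, $V=3I$ and $\bar b=-1/9$.

\vspace{1mm}
\noindent\textbf{A priori bounds.} We show by induction that, for $t\le K$,
\begin{equation}\label{eq:boot}
\|P_t\|\le\tfrac13+5\eta,\quad\|Q_t\|\le10\eta^2K\le\eta,\quad|\bar b_t+\tfrac19|\le\eta,\quad\|V_t-3I\|_{\mathrm F}\le4\rho\sum_{j<t}\|\bar a_j\|,
\end{equation}
where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. Suppose these bounds hold up to time $t$. Then, up to time $t$,
\[
\|\bar a\|,\|\bar c\|\le0.35,\qquad\|V\|\le3K,\qquad\|g\|\le3\rho K,\qquad\|F\|\le5\rho\eta^2 .
\]
Moreover $\chi$ is within $2\eta$ of $\|P\|^2-\frac19$, so $-\frac18\le\chi\le6\eta$.

The bound on $\bar b_{t+1}$ follows at once. The bound on $Q_{t+1}$ follows from \eqref{eq:PQ} and $(1+6\eta)^K\le2$. For $P$, let $\varphi(y)=y(\frac{10}9-y^2)$. Then
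\begin{equation}\label{eq:logistic}
\big|\,\|P_{t+1}\|-\varphi(\|P_t\|)\,\big|\le\eta .
\end{equation}
The map $\varphi$ is increasing on $[0,0.35]$, fixes $\frac13$, and has slope at most $\frac79$ beyond $\frac13$. This gives the bound on $P_{t+1}$. Finally, $Y=V-3I$ satisfies
\[
Y^+=(Y-\bar a\bar a^\top Y\Sigma)-\bar a(3\bar a-u)^\top\Sigma .
\]
The map $Y\mapsto Y-\bar a\bar a^\top Y\Sigma$ is self-adjoint for the Frobenius inner product, with spectrum in $[0,1]$. Since $\|3\bar a-u\|\le4$, the last bound in \eqref{eq:boot} follows.

\vspace{1mm}
\noindent\textbf{Stability.} The bounds on $\bar a,\bar c,V,\bar b$ extend to the segments between iterates by convexity. On these segments,
\[
\alpha\|Dw\|^2\le\|\bar a\|^2+\alpha^2\|V\|^2\le0.13,\qquad\alpha\|\nabla r\|^2=\|\bar a\|^2+\|\bar c\|^2+\alpha\le0.25 .
\]
The terms of $\alpha\nabla^2f$ that involve second derivatives of $w$ and $r$ have norm at most $\alpha\|g\|+|\chi|\le0.25$. So $\alpha\|\nabla^2f\|\le0.63$, and \eqref{eq:stable} holds.

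\vspace{1mm}
\noindent\textbf{The direction of growth.} Let $m_t=\prod_{j<t}(1-\chi_j)$. Since $\chi\le6\eta$, we have $m_t\ge m_j/2$ whenever $j\le t\le K$. In particular $m_t\ge1/2$. By \eqref{eq:PQ},
\[
P_t=m_t\sum_{j<t}F_j/m_{j+1}.
\]
Together with the bound on $Q_t$, this gives $\|\bar a_t\|=O(\eta^2Km_t)$. Next,
\[
F_j-\tfrac32\alpha^2\Sigma u=\tfrac12\alpha^2\big(Y_j\Sigma u-V_j\Sigma V_j^\top\bar a_j\big).
\]
By \eqref{eq:boot} and the bound on $\bar a$ just obtained, this has norm $O(\alpha^2\rho\eta^2K^3m_{j+1})$. Therefore
\[
\frac{P_t}{m_t}=\tfrac32\alpha^2\Big(\sum_{j<t}\frac1{m_{j+1}}\Big)\Sigma u+O(\alpha^2\rho\eta^2K^4).
\]
For $t\ge1$, the sum is at least $1/m_1=9/10$. Also $\|\Sigma u\|\ge\rho/4$ and $\eta^2K^4\le\alpha K^2$. It follows that, for $1\le t\le K$,
\begin{equation}\label{eq:dir}
\|P_t\|\ge\alpha^2\rho\,m_t/4,\qquad P_t/\|P_t\|=v+O(\alpha K^2).
\end{equation}

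\noindent\textbf{Escape from the saddle.} While $\|P_t\|\le\frac14$, we have $1-\chi_t\ge1.04$. By \eqref{eq:dir}, $\|P_t\|$ exceeds $\frac14$ within $O(\log(1/(\alpha\rho)))$ steps. By \eqref{eq:logistic}, it then stays in $[\frac14,0.35]$, where $0\le\varphi'\le0.93$. After $O(\log(1/\alpha))$ further steps, it stays within $O(\eta)$ of $\frac13$. So, for $C$ large enough,
\begin{equation}\label{eq:settled}
\bar a_t=v/3+O(\alpha K^2),\qquad\bar c_t=v/3+O(\alpha K^2)\qquad(T\le t\le K).
\end{equation}

\noindent\textbf{The final error.} Let $\tilde w_t=V_t^\top v/3$. By \eqref{eq:boot}, $\|\tilde w_T-v\|\le\rho T$. For $t\ge T$, \eqref{eq:settled} gives $w_t=\tilde w_t+O(\alpha K^3)$ and
\[
\tilde w_{t+1}-u=\tilde w_t-u-\tfrac13(\bar a_t^\top v)g_t=\big(I-\tfrac19\Sigma\big)(\tilde w_t-u)+O(\rho\alpha K^3).
\]
Since $\|I-\Sigma/9\|\le1-\rho/18$ and $K-T\ge K/2$, the bound on $\|w_K-u\|$ follows.

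For the intercept, direct expansion gives
\[
\chi^+=\chi\big(1-\|\bar a\|^2-\|\bar c\|^2-\alpha+\chi\,\bar a^\top\bar c\big)+2F^\top\bar c^+ .
\]
For $t\ge T$, the factor in parentheses lies in $[0,0.8]$, by \eqref{eq:settled}. So $|\chi_K|\le0.8^T+O(\rho\eta^2)$. For large $C$ we have $0.8^T\le\rho\alpha^2$. Hence $|r_K|=|\chi_K|/\alpha=O(\rho\alpha K^2)$. \qed

\subsection{Proof of Corollary~\ref{cor:net}}

In the spherical environment, $v_i=w_i^*$. For either choice of $\alpha$, the hypotheses of Theorem~\ref{thm:net} hold for all tasks once $C'$ is large and $\rho$ is small.

Let $\alpha=\rho^2$. The error in $w$ is $O(\rho\log(1/\rho))$ on hard tasks and $O(\rho^2K^3)$ on easy tasks, and the intercept is $O(\rho^2K^2)$. So $\cE_K=O(\rho^3\log^2(1/\rho))$. The bound for gap zero is \eqref{eq:nal}.

Let $\alpha=1/(CK^4)$. The error in $w$ is $o(1)$ and $|r|\le\rho_i/K^2$, so $f_i(\theta^i_K)=o(\rho_i)$ uniformly over the tasks. The gap is $b^2/2=1/(162\alpha^2)=O(K^8)$. \qed

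\end{document}
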